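# Image Space Analysis to Strong Duality and Exact Penalization at Almost Every Constraint Level for Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how far regularity conditions can be removed from the duality and penalty method for a nonconvex Pareto optimization problem with $\ell$ objectives and finitely many constraints $g(x)\ge b$. Suppose only that the objectives are locally bounded below. For $1/\ell\le\alpha\le1$ and almost every level $b$, the penalty of order $\alpha$ is exact at all local Pareto points whose values avoid a set of zero $(\ell-1/\alpha)$-dimensional Hausdorff measure. For $\alpha=1/\ell$ there are no exceptions. If the objectives are bounded, then at almost every feasible level the Lagrange-type function of order $1/\ell$ has one multiplier that forms a saddle point with every Pareto point. The order $1/\ell$ and the dimension $\ell-1/\alpha$ are best possible, even for linear objectives and Lipschitz constraints on a cube. At a prescribed level, the exactness of these penalties is characterized by a condition in the image space.

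**Keywords** Image space analysis · Vector optimization · Lagrange-type duality · Exact penalization · Hausdorff dimension

**Mathematics Subject Classification** 49N15 · 90C29 · 90C46 · 28A78

## 1 Introduction

This paper deals with the existence of generalized Lagrange multipliers and exact penalty parameters in nonconvex vector optimization, and its tool is the image space analysis (for short, ISA). For scalar problems, exactness of the linear penalty is equivalent to calmness, as shown by Clarke [1] and Burke [2]. Nonlinear penalties and recent global characterizations are treated in [3–5]. For vector problems, Huang and Yang [6] and Huang, Teo and Yang [7] related exact penalization to stability and calmness, including conditions of lower order.

The ISA, developed by Giannessi [8] and carried over to vector problems in [9], turns these questions into the separation of two sets in the image space (for short, IS). Dien et al. [10] studied image regularity conditions, and Mastroeni [11] derived exact penalties from nonlinear separation. Recently, Peng et al. [12] characterized strong duality for the scalar sharp augmented Lagrangian by the absence of one direction from a cone in the IS. In the vector case, Zhu [13, Theorem 3.3] proved that regular separation, the saddle point property and the multiplier property are equivalent, and that each implies optimality and a zero duality gap. He also proved that a local image regularity condition implies local exact penalization [13, Theorem 4.2].

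These criteria do not tell whether they are usually satisfied. For one objective and inequality constraints, Clarke [1] showed that calmness holds for almost every right-hand side. Generic constraint qualifications are known for sufficiently smooth or semialgebraic data [14,15]. For subanalytic data on compact sets, some power of the residual is an exact penalty, but the power depends on the problem [16]. We know of no result giving the generic order of exactness for several objectives and general data.

We show that this order is $1/\ell$, where $\ell$ is the number of objectives. The results below concern $m$ constraints $g(x)\ge b$ on an arbitrary set $X\subset\mathbb R^n$, with no assumption on $g$.

- For bounded objectives, almost every feasible $b$ and the penalty of order $1/\ell$, the conditions of [13, Theorem 3.3] are also necessary for optimality. One explicit multiplier serves the whole Pareto set (Theorems 3.1 and 3.2).
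- At every level, the regularity condition of [13, Theorem 4.2] can be weakened to one that is also necessary for penalties of linear type (Theorem 4.1). This is an image form of the known calmness criterion.
- For objectives that are locally bounded below and almost every $b$, the penalty of order $\alpha\in[1/\ell,1]$ needs no regularity condition outside a set of values of zero $(\ell-1/\alpha)$-dimensional measure. For $\alpha\le1/\ell$, the levels with any exception have zero $(m-1+\alpha\ell)$-dimensional measure (Theorem 4.2, the main result).
- For $\ell\ge2$, one problem attains both dimensions for all $\alpha$ (Theorem 5.1). A penalty comparable to $\omega(\text{violation})$ is exact at all local Pareto points, for almost every level of every problem with objectives locally bounded below, if and only if $\liminf_{t\downarrow0}\omega(t)/t^{1/\ell}>0$ (Theorem 5.2).

Several ideas are borrowed. Section 3 applies Clarke's monotonicity argument to the hypervolume indicator of Zitzler and Thiele [17]. Theorem 4.2 has the form of the Dubovitskiĭ and Federer refinements of Sard's theorem, and it uses their device of integrating a covering over the levels; see [18,19], and [20] for nonsmooth Sard theorems. In our setting, the order structure of the IS replaces differentiability. Section 5 uses van der Corput's digit reversal and the mass transference principle [21].

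Section 2 collects preliminaries. Section 3 treats duality and Sect. 4 exact penalization. Section 5 proves sharpness, and Sect. 6 concludes.

## 2 Preliminaries and Separation Functions in the ISA

Let $C=\mathbb R^\ell_+$ and $D=\mathbb R^m_+$. For a set $K$, we write $y\le_K z$ or $z\ge_K y$ when $z-y\in K$. Unless otherwise stated, norms, distances and open balls $\mathcal B(x,\delta)$ refer to the maximum norm. The vector $[v]_-$ has components $\min\{0,v_j\}$. Put
$$e=(1,\dots,1)\in\mathbb R^\ell,\qquad \mathbf 1=(1,\dots,1)\in\mathbb R^m,\qquad \mu(u):=\min_i u_i .$$
Thus $-\mu(-u)$ is the scalarization function of [22] in the direction $e$. Any other penalty direction in $\operatorname{int}C$ reduces to $e$ by rescaling the objectives.

We denote the $s$-dimensional Hausdorff measure by $H^s$ and the Hausdorff dimension by $\dim$; see [23]. A set is $H^s$-null if it has countable covers by cubes of sides $r_i>0$ with $\sum r_i^s$ arbitrarily small. An $H^0$-null set is empty. "Almost every" refers to Lebesgue measure.

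Let $\varnothing\ne X\subset\mathbb R^n$, $f:X\to\mathbb R^\ell$ and $g:X\to\mathbb R^m$. For a *level* $b\in\mathbb R^m$, consider
$$(\mathrm{VOP}_b)\qquad \min f(x),\quad\text{s.t. } x\in\mathcal R_b:=\{x\in X: g(x)\ge_D b\}.$$
This is the problem of [13] with $g-b$ in place of $g$. The violation is $p_b(x):=\|[g(x)-b]_-\|$. For $t\ge0$, we have $x\in\mathcal R_{b-t\mathbf 1}$ iff $p_b(x)\le t$.

A point $\bar x\in Y$ is a *strong vector minimum point* (for short, strong *vmp*) of $f$ on $Y$ iff no $x\in Y$ satisfies $f(x)\le_{C\setminus\{0\}}f(\bar x)$. It is a *weak vmp* iff this holds with $\operatorname{int}C$ in place of $C\setminus\{0\}$. For local notions, $Y$ is replaced by some $Y\cap\mathcal B(\bar x,\delta)$. For $(\mathrm{VOP}_b)$ we take $Y=\mathcal R_b$.

Given $\bar x$, the relevant sets in the IS are
$$\mathcal K:=\{(f(\bar x)-f(x),\,g(x)-b):x\in X\},\qquad \mathcal H:=(C\setminus\{0\})\times D,\qquad \mathcal H_u:=(C\setminus\{0\})\times\{0\}.$$
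Restricting $x$ to $X\cap\mathcal B(\bar x,\delta)$ in $\mathcal K$ gives $\mathcal K^\delta$.

We use the regular weak separation functions of [13, Sect. 4], which are described by the following conditions:

(a) $w(u,v;\pi)=u+\underline w(v,\pi)e$, where $\underline w:\mathbb R^m\times D\to\mathbb R$;

(b) $\underline w(v,\pi)\ge0$ for all $\pi\in D$ iff $v\in D$;

(c) $\underline w(0,\pi)=0$ for all $\pi\in D$;

(d) the family $\{\underline w(\cdot,\pi):\pi\in D\}$ is closed under multiplication by nonnegative numbers;

(e) each $\underline w(\cdot,\pi)$ is nondecreasing with respect to $\le_D$.

Throughout, $w$ satisfies (a)–(e). Put $P(v,\pi):=-\underline w([v]_-,\pi)$. Then $P\ge0$, and $P(v,\pi)=0$ for $v\in D$. The Lagrange-type penalty function is
$$\mathcal L_b(x,\pi):=f(x)+P(g(x)-b,\pi)\,e. \tag{1}$$
It is also the Lagrange-type function of [13, Sect. 3] for $w^\diamond(u,v;\pi):=w(u,[v]_-;\pi)$, which again satisfies (a)–(e).

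For $A\subset\mathbb R^\ell$, let $\operatorname{Inf}A$ be the set of $z\in\operatorname{cl}A$ such that no $y\in A$ satisfies $y\le_{C\setminus\{0\}}z$, and let $\operatorname{Sup}A:=-\operatorname{Inf}(-A)$. The infinite points admitted in [13] are not needed here. The dual function and the sets of primal and dual values are
$$q_b(\pi):=\operatorname{Inf}\mathcal L_b(X,\pi),\qquad \Delta_1(b):=\operatorname{Inf}f(\mathcal R_b),\qquad \Delta_2(b):=\operatorname{Sup}\bigcup_{\pi\in D}q_b(\pi).$$
The zero duality gap property means that $\Delta_1(b)\cap\Delta_2(b)\neq\varnothing$.

**Lemma 2.1** [13, Theorems 3.3 and 4.1] *Let $\mathcal R_b\neq\varnothing$ and $(\bar x,\pi)\in X\times D$. The following assertions are equivalent:*

(i) *$\bar x\in\mathcal R_b$ and $w^\diamond(\cdot\,;\pi)$ separates $\mathcal K$ and $\mathcal H$ regularly, that is, $\mathcal L_b(x,\pi)\not\le_{C\setminus\{0\}}f(\bar x)$ for all $x\in X$.*

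(ii) *$(\bar x,\pi)$ is a saddle point, that is, $\mathcal L_b(x,\pi)\not\le_{C\setminus\{0\}}\mathcal L_b(\bar x,\pi)\not\le_{C\setminus\{0\}}\mathcal L_b(\bar x,\pi')$ for all $x\in X$ and $\pi'\in D$.*

(iii) *$\bar x\in\mathcal R_b$ and $f(\bar x)\in q_b(\pi)$.*

*They imply that $\bar x$ is a strong vmp of $(\mathrm{VOP}_b)$ and that $f(\bar x)\in\Delta_1(b)\cap\Delta_2(b)$.*

In this situation we call $\pi$ a *multiplier for $\bar x$*. Next, we classify separation functions by their growth.

**Definition 2.1** A *gauge* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. Put $\pi_{\min}:=\min_j\pi_j$. We say that $w$ *dominates* $\omega$ iff there is $\kappa>0$ such that
$$P(v,\pi)\ge\kappa\,\pi_{\min}\,\omega(\|[v]_-\|),\quad\forall v\in\mathbb R^m,\ \forall\pi\in D. \tag{2}$$
We say that $w$ is *of type* $\omega$ iff, in addition, for each $\pi\in D$ there is $K_\pi>0$ such that
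$$P(v,\pi)\le K_\pi\,\omega(\|[v]_-\|),\quad\forall v\in\mathbb R^m. \tag{3}$$
A penalty of *order* $\alpha$ is one of type $t^\alpha$.

**Example 2.1** For every gauge $\omega$, the function $\underline w(v,\pi)=-\max_j\pi_j\,\omega(|[v_j]_-|)$ satisfies (b)–(e) and gives a $w$ of type $\omega$ with $\kappa=1$. Assumption $\mathcal C$ of [13] requires $\underline w(v,\pi)\le\kappa\min_j\pi_jv_j$ for $v\in-D$, so it implies that $w$ dominates the gauge $t$. The choices $\underline w=\langle\pi,v\rangle$ and $\underline w=\min_j\pi_jv_j$ of [13, Example 4.1] are of type $t$.

The decisive condition on a gauge will be
$$\liminf_{t\downarrow0}\ \omega(t)/t^{1/\ell}>0. \tag{4}$$
Since $\omega$ is nondecreasing and positive for $t>0$, condition (4) yields $c_0>0$ with
$$\omega(t)\ge c_0\min\{1,t^{1/\ell}\},\quad\forall t\ge0. \tag{5}$$

**Definition 2.2** (cf. [1,7]) Let $Y\subset X$. A point $\bar x\in Y\cap\mathcal R_b$ is *$\omega$-calm on $Y$* at the level $b$ iff there is $c>0$ such that
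$$\mu(f(\bar x)-f(x))\le c\,\omega(p_b(x)),\quad\forall x\in Y. \tag{6}$$

The next lemma is the standard link between calmness and penalization [2,7].

**Lemma 2.2** *Let $\bar x$ be a strong vmp of $f$ on $Y\cap\mathcal R_b$.*

(i) *If (2) and (6) hold and $\kappa\pi_{\min}>c$, then $\bar x$ is a strong vmp of $\mathcal L_b(\cdot,\pi)$ on $Y$.*

(ii) *If (3) holds and $\bar x$ is a weak vmp of $\mathcal L_b(\cdot,\pi)$ on $Y$, then (6) holds with $c=K_\pi$.*

*Proof* We have $\mathcal L_b(\cdot,\pi)=f$ on $\mathcal R_b$, and
$$\mu\big(f(\bar x)-\mathcal L_b(x,\pi)\big)=\mu(f(\bar x)-f(x))-P(g(x)-b,\pi).$$
In (i), this number is negative for every infeasible $x\in Y$, so no such point dominates $\bar x$. Feasible points do not dominate $\bar x$ by assumption. In (ii), this number is nonpositive on $Y$, and (3) gives (6). □

We also need F. Riesz's one-sided maximal inequality. We include its proof because our functions may be discontinuous.

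**Lemma 2.3** *Let $\varphi:\mathbb R\to[0,T]$ be nonincreasing and $\lambda>0$. The set $E$ of all $s$ such that $\varphi(s-t)-\varphi(s)>\lambda t$ for some $t>0$ has outer measure at most $T/\lambda$.*

*Proof* Put $F(s):=\varphi(s)+\lambda s$ and $\bar F(s):=\sup_{s'\le s}F(s')$. Since $F(s+r)\le F(s)+\lambda r$ for $r\ge0$, the nondecreasing function $\bar F$ is $\lambda$-Lipschitz. Moreover, $\lambda s\le\bar F(s)\le\lambda s+T$, so $\int_{\mathbb R}(\lambda-\bar F')\le T$.

If $s\in E$, then $\bar F(s)>F(s)$, and so $\bar F$ is constant on a right neighborhood of $s$. Thus the nonnegative integrand equals $\lambda$ at every point of $E$ where $\bar F'$ exists. □

**Lemma 2.4** (Mass transference principle [21]) *Let $0<\sigma<d$, and let $B_i\subset\mathbb R^d$ be closed Euclidean balls with radii $r_i\to0$. Suppose that almost every point lies in infinitely many of the concentric balls with radii $r_i^{\sigma/d}$. Then the set of points lying in infinitely many $B_i$ has infinite $H^\sigma$-measure in every ball.*

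## 3 Lagrange-Type Duality with a Common Multiplier

In this section $f$ is bounded. Choose $y^0$ and $M>0$ with $f(X)\subset y^0+[0,M]^\ell$, and put $Q:=y^0+[0,2M]^\ell$. Define the hypervolume and its maximal rate of growth by
$$V(b):=\operatorname{vol}\big(Q\cap(f(\mathcal R_b)+\operatorname{int}C)\big),\qquad \Gamma(b):=\sup_{t>0}\frac{V(b-t\mathbf 1)-V(b)}{t}.$$
The set $f(\mathcal R_b)+\operatorname{int}C$ is open, so $V$ is well defined. It is nonincreasing with respect to $\le_D$ and takes values in $[0,(2M)^\ell]$.

We first show that $\Gamma$ bounds what can be gained by violating the constraints.

**Lemma 3.1** *Let $\mathcal R_b\ne\varnothing$, $\Gamma(b)<\infty$ and $x\in X\setminus\mathcal R_b$. If $h>\min\{M,(\Gamma(b)p_b(x))^{1/\ell}\}$, then there is $x'\in\mathcal R_b$ with $f(x')\le_{\operatorname{int}C}f(x)+he$.*

*Proof* If $h>M$, every $x'\in\mathcal R_b$ has this property. Let $h\le M$ and $t:=p_b(x)>0$. Then
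$$h^\ell>\Gamma(b)t\ge V(b-t\mathbf 1)-V(b).$$
The cube $f(x)+(0,h)^\ell$ has volume $h^\ell$ and lies in $Q\cap(f(\mathcal R_{b-t\mathbf 1})+\operatorname{int}C)$. Hence it meets $f(\mathcal R_b)+\operatorname{int}C$, which gives $x'$. □

**Theorem 3.1** (Strong duality) *Let $f$ be bounded, $\mathcal R_b\ne\varnothing$ and $\Gamma(b)<\infty$. Let $w$ satisfy (2), and let $\pi\in D$ satisfy*
$$\kappa\,\pi_{\min}\,\omega(t)>\min\{M,(\Gamma(b)t)^{1/\ell}\},\quad\forall t>0. \tag{7}$$
*Then the following assertions hold:*

(i) *The problems $(\mathrm{VOP}_b)$ and $\min_{x\in X}\mathcal L_b(x,\pi)$ have the same strong vmps and the same weak vmps.*

(ii) *A point $\bar x$ is a strong vmp of $(\mathrm{VOP}_b)$ if and only if $\pi$ is a multiplier for $\bar x$.*

(iii) *If $f(\mathcal R_b)+C$ is closed, then $\varnothing\ne\Delta_1(b)=q_b(\pi)\subset\Delta_2(b)$.*

*Proof* (i) Let $x$ be infeasible. By (2) and (7), Lemma 3.1 applies with $h=P(g(x)-b,\pi)$. It gives $x'\in\mathcal R_b$ with
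$$\mathcal L_b(x',\pi)=f(x')\le_{\operatorname{int}C}\mathcal L_b(x,\pi). \tag{8}$$
Thus no infeasible point is a weak vmp of $\mathcal L_b(\cdot,\pi)$. Moreover, a point dominated by an infeasible point is strictly dominated by a feasible one. Since $\mathcal L_b(\cdot,\pi)=f$ on $\mathcal R_b$, assertion (i) follows.

(ii) This follows from (i) and Lemma 2.1.

(iii) Put $A:=f(\mathcal R_b)$, and let $A_0$ be the set of minimal points of $A+C$. Clearly, $A_0\subset A$. Since $A+C$ is closed and bounded below, the sum of the coordinates attains its minimum on it. Hence $A_0\neq\varnothing$.

We claim that $\operatorname{Inf}B=A_0$ whenever $A\subset B\subset A+C$. The inclusion $A_0\subset\operatorname{Inf}B$ is immediate. A point of $\operatorname{Inf}B$ lies in the closed set $A+C$ and is dominated by no point of $A$. It is therefore dominated by no point of $A+C$, which proves the claim.

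By (8), the claim applies to $B=\mathcal L_b(X,\pi)$ as well as to $B=A$. Thus $q_b(\pi)=A_0=\Delta_1(b)$. Every point of $A_0$ is the value of a strong vmp, so it lies in $\Delta_2(b)$ by (ii) and Lemma 2.1. □

The hypothesis on $\Gamma$ holds at almost every level, with an explicit estimate.

**Theorem 3.2** *Let $f$ be bounded.*

(i) *For every $b\in\mathbb R^m$ and $c>0$, the set $\{s\in\mathbb R:\Gamma(b+s\mathbf 1)>c^\ell\}$ has outer measure at most $(2M/c)^\ell$.*

(ii) *Let $w$ dominate a gauge satisfying (4). For almost every $b$ with $\mathcal R_b\ne\varnothing$, the conclusions of Theorem 3.1 hold for all $\pi$ with $\pi_{\min}$ sufficiently large.*

*Proof* (i) Apply Lemma 2.3 to $\varphi(s)=V(b+s\mathbf 1)$.

(ii) By monotonicity, the boundary of a superlevel set of $V$ meets each line parallel to $\mathbf 1$ at most once. This boundary is therefore null, and $V$ is Lebesgue measurable. Monotonicity also allows the supremum defining $\Gamma$ to be taken over rational $t$, so $\Gamma$ is measurable.

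By (i) and Fubini's theorem, $\Gamma(b)<\infty$ for almost every $b$. For such $b$, (5) shows that (7) holds as soon as $\kappa c_0\pi_{\min}>\max\{M,\Gamma(b)^{1/\ell}\}$. □

**Remark 3.1** Let $\omega(t)=t^{1/\ell}$ and $\kappa\pi_{\min}>c$, and fix any feasible level $b$. The conclusions of Theorem 3.1 hold with this $\pi$ at every relaxed level $b-s\mathbf 1$, $s\ge0$, apart from a set of $s$ of outer measure at most $(2M/c)^\ell$. This bound does not depend on $n$, $m$ or $g$. The next example shows that it is optimal up to the factor $2^\ell$.

**Example 3.1** Let $m=1$, $X=\{0,1\}$, $f(x)=Mxe$, $g(x)=x$ and $P(v,\pi)=\pi|[v]_-|^{1/\ell}$ with $\pi\ge M$. For $0<b\le(M/\pi)^\ell$, the infeasible point $0$ is a strong vmp of $\mathcal L_b(\cdot,\pi)$.

## 4 Exact Penalization

We now drop the boundedness of $f$. Let $\bar x$ be a local strong vmp of $(\mathrm{VOP}_b)$. As in [13], $\mathcal L_b$ is *exact at $\bar x$* iff there is $\tilde\pi\in D$ such that $\bar x$ is a local strong vmp of $\mathcal L_b(\cdot,\pi)$ on $X$ for all $\pi\ge_D\tilde\pi$. Theorem 4.2 of [13] proves exactness for closed $X$ and continuous $f$, under Assumption $\mathcal C$ and the condition
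$$\mathcal H_u\cap\operatorname{cl}\operatorname{cone}(\mathcal K^\delta-\operatorname{cl}\mathcal H)=\varnothing\quad\text{for some }\delta>0. \tag{9}$$
Only one direction of $\mathcal H_u$ matters; compare the scalar conditions in [10,12].

**Definition 4.1** Let $v_\omega(x)\in\mathbb R^m$ have the components $-\omega(|[g_j(x)-b_j]_-|)$, and put
$$\mathcal K^\delta_\omega:=\{(f(\bar x)-f(x),v_\omega(x)):x\in X\cap\mathcal B(\bar x,\delta)\}.$$
The point $\bar x$ is *$\omega$-regular* at the level $b$ iff $(e,0)\notin\operatorname{cl}\operatorname{cone}(\mathcal K^\delta_\omega-\operatorname{cl}\mathcal H)$ for some $\delta>0$.

**Theorem 4.1** *Let $\bar x$ be a local strong vmp of $(\mathrm{VOP}_b)$ and $\omega$ a gauge. Consider the following assertions:*

(i) *$\bar x$ is $\omega$-regular.*

(ii) *$\bar x$ is $\omega$-calm on $X\cap\mathcal B(\bar x,\delta)$ for some $\delta>0$.*

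(iii) *$\mathcal L_b$ is exact at $\bar x$.*

(iv) *$\bar x$ is a local weak vmp of $\mathcal L_b(\cdot,\pi)$ on $X$ for some $\pi\in D$.*

*Then* (i) ⇔ (ii)*. If $w$ dominates $\omega$, then* (ii) ⇒ (iii) ⇒ (iv)*. If $w$ is of type $\omega$, all four assertions are equivalent.*

*Proof* Note that $v_\omega(x)\in-D$ and $\|v_\omega(x)\|=\omega(p_b(x))$.

(ii) ⇒ (i) By (6), the closed cone $\{(u,v):\mu(u)\le c\|[v]_-\|\}$ contains $\mathcal K^\delta_\omega$. It is stable under subtraction of elements of $\operatorname{cl}\mathcal H=C\times D$, and it does not contain $(e,0)$.

(i) ⇒ (ii) Suppose that (ii) fails, and fix $\delta>0$. There are $x^k\in X\cap\mathcal B(\bar x,\delta)$ with
$$h_k:=\mu(f(\bar x)-f(x^k))>k\|v_\omega(x^k)\|.$$
Then $(h_ke,v_\omega(x^k))\in\mathcal K^\delta_\omega-\operatorname{cl}\mathcal H$ and $h_k^{-1}(h_ke,v_\omega(x^k))\to(e,0)$. Hence (i) fails.

The implication (iii) ⇒ (iv) is trivial. The remaining ones follow from Lemma 2.2 after shrinking $\delta$. □

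**Remark 4.1** For $\omega(t)=t$, we have $\mathcal K_\omega^\delta\subset\mathcal K^\delta-\operatorname{cl}\mathcal H$. Since $(e,0)\in\mathcal H_u$, condition (9) implies (i). By Example 2.1, Theorem 4.1 thus contains [13, Theorem 4.2], without closedness or continuity. The following example shows that (9) is strictly stronger than (i).

**Example 4.1** Let $X=\mathbb R^2$, $f(x)=(x_2-x_1,\ x_2+x_1^2)$ and $g(x)=x_2$. For every $b$, the point $\bar x=(0,b)$ is the unique minimizer of $f_2$ on $\mathcal R_b$, so it is a strong vmp. It is regular for $\omega(t)=t$, because $\mu(f(\bar x)-f(x))\le b-x_2\le p_b(x)$. However, $x=(t,b)$ has the image $((t,-t^2),0)$. Dividing by $t$ and letting $t\downarrow0$ shows that (9) fails.

Next, we estimate how often regularity can fail. The key step is a covering lemma for monotone subsets of the IS, which requires no measurability.

**Lemma 4.1** *Let $U\subset\mathbb R^\ell\times\mathbb R^m$ satisfy $U+(C\times(-D))\subset U$. Let $0<\alpha\le1$, $\lambda>0$, $R>0$ and $S\subset[-R,R]^{\ell+m}\setminus U$. Suppose that for every $(y,b)\in S$ there is $t\in(0,1]$ such that*
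$$h:=\lambda t^\alpha\le1\quad\text{and}\quad(y-he,\ b-t\mathbf 1)\in U.$$
*Then there are countably many points $(y^i,b^i)$ and numbers $t_i>0$, $h_i=\lambda t_i^\alpha$, such that every $(y,b)\in S$ satisfies*
$$\|y-y^i\|\le3h_i\quad\text{and}\quad\|b-b^i\|\le6t_i \tag{10}$$
*for some $i$, and*
$$\sum_i h_i^\ell\,t_i^{m-1}\le N_R:=(4R+1)^{\ell+m-1}. \tag{11}$$

*Proof* For each $(y,b)\in S$, fix one such $t$ and form the box
$$\{(y',b'):\|y'-y\|\le h,\ \|b'-b\|\le2t\}.$$
We make Vitali's selection. Successively for $k=1,2,\dots$, select a maximal disjoint family among the boxes with $2^{-k}<t\le2^{1-k}$ that miss all boxes selected earlier. The selected boxes $T_i$, with data $y^i,b^i,t_i,h_i$, are disjoint and have nonempty interiors, so there are countably many. Every box meets some $T_i$ with $t\le2t_i$, and then $h\le2h_i$. This gives (10).

To prove (11), consider the linear map
$$J(y,b):=(y,\ b_1-b_m,\dots,b_{m-1}-b_m)\in\mathbb R^{\ell+m-1},$$
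whose fibers are the lines with direction $(0,\mathbf 1)$. Put
$$F_i:=\{(y,\ b^i+(z,0)):\ y^i-h_ie\le_Cy\le_Cy^i,\ z\in[0,t_i]^{m-1}\},$$
where $z$ is absent if $m=1$. The set $J(F_i)$ is a box of volume $h_i^\ell t_i^{m-1}$ contained in $[-R-1,R]^\ell\times[-2R,2R+1]^{m-1}$. It suffices to show that these boxes are pairwise disjoint.

Let $(y,b)\in F_i$. Then $(y,b)\notin U$, because $(y^i,b^i)\in(y,b)+(C\times(-D))$ and $(y^i,b^i)\notin U$. On the other hand,
$$(y,\ b-2t_i\mathbf 1)\in(y^i-h_ie,\ b^i-t_i\mathbf 1)+(C\times(-D))\subset U.$$
Both $(y,b)$ and $(y,b-2t_i\mathbf 1)$ lie in $T_i$. Thus each fiber over $J(F_i)$ meets $T_i$ in a segment containing a point of $U$ and a point outside $U$.

Suppose that $J(F_i)$ and $J(F_j)$ meet for some $i\ne j$. Then one fiber contains two disjoint segments of this kind. Order the fiber by $b_m$. A point outside $U$ in the lower segment then lies below a point of $U$ in the upper segment. This contradicts $U+(C\times(-D))\subset U$. □

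Let $Z_\alpha(b)$ be the set of values $f(\bar x)$ of those local strong vmps $\bar x$ of $(\mathrm{VOP}_b)$ that are not $t^\alpha$-regular. Let $\hat Z_\alpha(b)$ be the set of values of those strong vmps that are not $t^\alpha$-calm on $X$.

**Theorem 4.2** (Exact penalization) *Let $f$ be locally bounded below on $X$, let $g$ be arbitrary, and let $0<\alpha\le1$.*

(i) *If $\alpha\ge1/\ell$, then $H^{\ell-1/\alpha}(Z_\alpha(b))=0$ for almost every $b\in\mathbb R^m$.*

(ii) *If $\alpha\le1/\ell$, then $H^{m-1+\alpha\ell}(\{b:Z_\alpha(b)\ne\varnothing\})=0$.*

*If $w$ dominates $t^\alpha$, then $\mathcal L_b$ is exact at every local strong vmp whose value is not in $Z_\alpha(b)$. In particular, for $\alpha=1/\ell$ and almost every $b$, it is exact at all local strong vmps.*

*If $f$ is bounded below on $X$, then* (i) *and* (ii) *also hold for $\hat Z_\alpha(b)$. When $w$ dominates $t^\alpha$, every strong vmp whose value is not in $\hat Z_\alpha(b)$ has a multiplier.*

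*Proof* The assertions on exactness and multipliers follow from Theorem 4.1 and Lemmas 2.1 and 2.2. It remains to prove the measure estimates.

Let $Y\subset X$ be a set on which $f$ is bounded below. Let $S_Y$ consist of all pairs $(f(\bar x),b)$ such that $\bar x$ is a strong vmp of $f$ on $Y\cap\mathcal R_b$ and is not $t^\alpha$-calm on $Y$ at the level $b$.

If $y\in Z_\alpha(b)$, then Theorem 4.1 shows that $(y,b)\in S_{X\cap O}$ for some open cube $O$ with rational vertices such that $f$ is bounded below on $X\cap O$. If $f$ is bounded below on $X$ and $y\in\hat Z_\alpha(b)$, then $(y,b)\in S_X$. By countable subadditivity, it suffices to prove (i) and (ii) for the sections
$$S(b):=\{y:(y,b)\in S\},\qquad S:=S_Y\cap[-R,R]^{\ell+m},$$
with $Y$ and $R$ fixed.

Put
$$U:=\{(y,b):\ f(x)\le_{\operatorname{int}C}y\ \text{ for some }x\in Y\cap\mathcal R_b\}.$$
Then $U+(C\times(-D))\subset U$ and $S\cap U=\varnothing$. Let $(y,b)\in S$. The failure of calmness gives points $x^k\in Y$ with
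$$\mu(y-f(x^k))>k\tau_k^\alpha,\qquad \tau_k:=p_b(x^k).$$
Here $\tau_k>0$ because $(y,b)\notin U$, and $\tau_k\to0$ because $f$ is bounded below on $Y$. For any $\lambda>0$ and all $k\ge\lambda$, the point $x^k$ shows that $(y-\lambda\tau_k^\alpha e,\ b-\tau_k\mathbf 1)\in U$. Hence Lemma 4.1 applies to $S$ for every $\lambda>0$, with the same constant $N_R$.

(i) Put $s:=\ell-1/\alpha\ge0$. For the covering that belongs to $\lambda$, define the Borel function
$$\Sigma_\lambda(b):=\sum_{i:\ \|b-b^i\|\le6t_i}h_i^s .$$
Since $t_i=\lambda^{-1/\alpha}h_i^{1/\alpha}$, it follows from (11) that
$$\int_{\mathbb R^m}\Sigma_\lambda(b)\,db=12^m\sum_ih_i^st_i^m=12^m\lambda^{-1/\alpha}\sum_ih_i^\ell t_i^{m-1}\le12^mN_R\,\lambda^{-1/\alpha}.$$
Thus $\sum_{k\ge1}\Sigma_{2^k}$ is integrable, and $\Sigma_{2^k}(b)\to0$ for almost every $b$. By (10), $S(b)$ is covered by cubes of sides $6h_i$, where $i$ runs over the indices occurring in $\Sigma_\lambda(b)$. Hence $H^s(S(b))=0$ for almost every $b$.

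(ii) By (10), the set $\{b:S(b)\ne\varnothing\}$ is covered by cubes of sides $12t_i$. By (11),
$$\sum_it_i^{m-1+\alpha\ell}=\lambda^{-\ell}\sum_ih_i^\ell t_i^{m-1}\le N_R\,\lambda^{-\ell}.$$
Letting $\lambda\to\infty$ proves (ii). □

**Remark 4.2** The case $\alpha=1$ covers every separation function admitted in [13, Theorem 4.2]. At almost every level, the conclusion of that theorem holds without (9) outside an $H^{\ell-1}$-null set of values. For $\ell=1$ this set is empty, and we recover Clarke's generic calmness. For $\ell\ge2$, a Pareto front may itself be $H^{\ell-1}$-null, and then only smaller values of $\alpha$ give information.

**Remark 4.3** Exceptional levels cannot be avoided. Take $X=[-1,0]$, $f(x)=xe$, $g(0)=0$ and $g(x)=-\exp(1/x)$ for $x<0$. At the level $0$, the only feasible point is not $t^\alpha$-regular for any $\alpha>0$.

## 5 Sharpness of the Order and the Dimensions

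For the constructions in this section, let $\ell\ge2$ and $d:=\ell-1$. We build Pareto fronts that move with the level by raising one small bump at a time. A bump of height and width $h$ takes time $h^\ell$, and consecutive bumps are spread evenly over the front.

**Lemma 5.1** *For every integer $k\ge1$, there is a continuous function $\phi_k:\mathbb R^d\times\mathbb R\to\mathbb R$ with the following properties:*

(i) *$\phi_k(a,\cdot)$ is nondecreasing, $\phi_k(a,0)=0$, $|\phi_k(a,t)-t|\le1$, and $\phi_k(\cdot,t)$ is $d$-Lipschitz.*

(ii) *For every $t\in\mathbb R$ and every integer $0\le r\le k$, there is a set $A_{k,r}(t)$ with exactly one point in each cube $2^{-r}(\nu+[0,1)^d)$, $\nu\in\mathbb Z^d$, such that*
$$\phi_k(a,t)-\phi_k(a,\,t-2^{1+rd-k\ell})\ge2^{-d-k}$$
*for all $a$ in the open set $W_{k,r}(t):=\{a:\operatorname{dist}(a,A_{k,r}(t))<2^{-k-1}\}$.*

*Proof* Put $h:=2^{-k}$ and $N:=2^{kd}$. For $j\in\mathbb Z$, define digits $\epsilon_{r,i}\in\{0,1\}$ and a point $a^j\in[0,1)^d$ by
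$$j\bmod N=\sum_{r=1}^k\sum_{i=1}^d\epsilon_{r,i}\,2^{(r-1)d+i-1},\qquad a^j_i:=\sum_{r=1}^k\epsilon_{r,i}\,2^{-r}.$$
The half-open dyadic cube of side $2^{-r}$ containing $a^j$ determines, and is determined by, $j\bmod2^{rd}$. So any $2^{rd}$ consecutive indices place one point in each such cube of $[0,1)^d$. In particular, $N$ consecutive indices enumerate $h\mathbb Z^d\cap[0,1)^d$.

Let $\psi(a):=\prod_i\max\{0,1-|a_i|\}$, and define
$$\psi_j(a):=\sum_{\nu\in\mathbb Z^d}\psi\Big(\frac{a-a^j-\nu}{h}\Big),\qquad \phi_k(a,t):=h^{-d}\int_0^t\psi_{\lfloor\tau/h^\ell\rfloor}(a)\,d\tau .$$
Then $\phi_k$ is continuous, nondecreasing in $t$ and zero at $t=0$. Over the step $[jh^\ell,(j+1)h^\ell]$ it increases by $h\psi_j(a)$.

The integer translates of $\psi$ sum to one, and hence so do any $N$ consecutive functions $\psi_j$. Since $Nh^\ell=h$, we get
$$\phi_k(a,t)=h\lfloor t/h\rfloor+h\sum_{j=0}^{N-1}\theta_j(t)\psi_j(a),\qquad\theta_j(t)\in[0,1].$$
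On each cell of the grid $h\mathbb Z^d$, the last term is affine in each variable separately and has vertex values in $[0,h]$. It therefore lies in $[0,h]$ and is $1$-Lipschitz in each variable. This proves (i).

The interval $[t-2\cdot2^{rd}h^\ell,\ t]$ contains $2^{rd}$ consecutive complete steps. Let $A_{k,r}(t)$ be the union of the sets $a^j+\mathbb Z^d$ over these steps. If $a\in W_{k,r}(t)$, then $\psi_j(a)\ge2^{-d}$ for one of them. This proves (ii). □

Put $\gamma:=1/(2d^2)$. Take numbers $c_k\ge0$ with $\sum c_k\le\gamma$. Take also a continuous $\chi:\mathbb R\to\mathbb R$ such that $\chi(t)-t$ is nondecreasing, $\chi(0)=0$ and $\chi(1)\le2$. Define
$$\phi(a,t):=t+\sum_{k\ge1}c_k\,\phi_k(a,\chi(t)),\qquad \zeta(a,t):=\Big(a_1,\dots,a_d,-\sum_ia_i\Big)+\phi(a,t)\,e .$$
The series converges locally uniformly, and $\phi(\cdot,t)$ is $\gamma d$-Lipschitz. All its terms are nondecreasing in $t$, so Lemma 5.1 gives
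$$\phi(a,s)-\phi(a,s-t)\ge c_k2^{-d-k}\quad\text{if } a\in W_{k,r}(\chi(s))\text{ and }\chi(s)-\chi(s-t)\ge2^{1+rd-k\ell}. \tag{12}$$
The last condition holds in particular when $t\ge2^{1+rd-k\ell}$.

**Lemma 5.2** *The formula $G(\zeta(a,t)):=t$ defines a Lipschitz function on $\mathbb R^\ell$. Consider the problem with*
$$X=[-\ell-2,\ \ell+2]^\ell,\qquad f(x)=x,\qquad g(x)=(G(x),1,\dots,1)\in\mathbb R^m. \tag{13}$$
*For $a\in(0,1)^d$ and $b\in(0,1)^m$, the point $\zeta(a,b_1)$ is a strong vmp of $(\mathrm{VOP}_b)$. It is not $\omega$-regular if*
$$\limsup_{t\downarrow0}\frac{\phi(a,b_1)-\phi(a,b_1-t)}{\omega(t)}=+\infty. \tag{14}$$

*Proof* Every $x\in\mathbb R^\ell$ is uniquely of the form $(a,-\sum_ia_i)+se$, where $s$ is the mean of the coordinates of $x$ and $a_i=x_i-s$. The function $\phi(a,t)-t$ is continuous and nondecreasing in $t$. Hence $\phi(a,t)=s$ has exactly one solution $t=G(x)$. If $x'$ has the coordinates $(a',s')$, then
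$$|G(x')-G(x)|\le|s'-\phi(a',G(x))|\le|s'-s|+\gamma d\,\|a'-a\|.$$
Thus $G$ is Lipschitz.

Suppose that $x\le_{C\setminus\{0\}}x'$. Then $s'>s$ and $0\le x_i'-x_i\le\ell(s'-s)$, so $\|a'-a\|\le d(s'-s)$. It follows that
$$\phi(a',G(x))\le s+\gamma d^2(s'-s)<s',$$
that is, $G(x)<G(x')$. Consequently, every point of $X$ with $G=b_1$ is a strong vmp.

For $a\in(0,1)^d$ and $t\in[0,1]$, we have $0\le\phi(a,t)\le1+3\gamma<3$, so $\zeta(a,t)\in X$. Put $\bar x=\zeta(a,b_1)$ and $x^t=\zeta(a,b_1-t)$ for $0<t<b_1$. Then $x^t\to\bar x$ as $t\downarrow0$, and
$$p_b(x^t)=t,\qquad \mu(f(\bar x)-f(x^t))=\phi(a,b_1)-\phi(a,b_1-t).$$
So (14) excludes assertion (ii) of Theorem 4.1. □

Now we show that neither dimension in Theorem 4.2 can be lowered.

**Theorem 5.1** *Let $\ell\ge2$ and $m\ge1$. There is a problem in which $X$ is a cube in $\mathbb R^\ell$, $f$ is the identity and $g$ is Lipschitz, such that:*

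(i) *$\dim Z_\alpha(b)\ge\ell-1/\alpha$ for every $\alpha\in(1/\ell,1]$ and every $b\in(0,1)^m$;*

(ii) *$\dim\{b:Z_\alpha(b)\ne\varnothing\}=m-1+\alpha\ell$ for every $\alpha\in(0,1/\ell]$.*

*Proof* For rational $\beta\in(0,1)$, let $E_\beta\subset[0,1]$ be the symmetric Cantor set whose $2^i$ intervals of generation $i$ have length $2^{-i/\beta}$. It has dimension $\beta$ [23]. Let $\nu_\beta$ be the probability measure giving mass $2^{-i}$ to each of these intervals. Let $\bar\nu$ be a convex combination of all the $\nu_\beta$ with positive weights; it has no atoms. We use the problem (13) with
$$\chi(t):=t+\bar\nu((-\infty,t]),\qquad c_k:=\gamma/(2k^2).$$
For a number $\rho\in(0,d)$ to be chosen, put $r(k):=\lceil k\rho/d\rceil\le k$ and $\tau_k:=2^{\ell-k(\ell-\rho)}$. Then $\tau_k\to0$ and $\tau_k\ge2^{1+r(k)d-k\ell}$. Given $b$, write $A_k:=A_{k,r(k)}(\chi(b_1))$ and $W_k:=W_{k,r(k)}(\chi(b_1))$.

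(i) Choose $0<\sigma<\rho<\ell-1/\alpha$. For $a\in W_k$, (12) gives
$$\frac{\phi(a,b_1)-\phi(a,b_1-\tau_k)}{\tau_k^\alpha}\ge c_k\,2^{-d-\alpha\ell}\,2^{k(\alpha(\ell-\rho)-1)}.$$
The right-hand side tends to $+\infty$. So (14) holds for $\omega(t)=t^\alpha$ whenever $a$ lies in infinitely many $W_k$.

The closed Euclidean balls of radius $2^{-k-2}$ with centers in the finite set $A_k\cap[-k,k]^d$ lie in $W_k$. Since $\sigma<\rho$, we have $2^{-(k+2)\sigma/d}\ge\sqrt d\,2^{-r(k)}$ for large $k$. Hence every point of $\mathbb R^d$ lies in infinitely many of the enlarged balls of Lemma 2.4. By that lemma, the set of $a\in(0,1)^d$ satisfying (14) has dimension at least $\sigma$.

By Lemma 5.2, $\zeta(\cdot,b_1)$ maps this set into $Z_\alpha(b)$. This map has a linear left inverse, so $\dim Z_\alpha(b)\ge\sigma$. Now let $\sigma\uparrow\ell-1/\alpha$.

(ii) The upper bound follows from Theorem 4.2. For the lower bound, fix a rational $\beta\in(0,\alpha\ell)$, and choose $\rho$ so small that $\alpha(\ell-\rho)>\beta$. Let $E_\beta'$ be $E_\beta$ without the countably many endpoints of its generating intervals, and let $b\in E'_\beta\times(0,1)^{m-1}$.

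For infinitely many $i$, the point $b_1$ lies in the right subinterval of its interval of generation $i$. For these $i$ and $t_i:=2^{-i/\beta}$, the interval $[b_1-t_i,b_1]$ contains the left subinterval. Hence
$$\chi(b_1)-\chi(b_1-t_i)\ge\eta\,t_i^\beta,$$
where $\eta\in(0,1)$ is half the weight of $\nu_\beta$. Let $k_i$ be the least $k\ge1$ with $\tau_k\le\eta t_i^\beta$. Then $k_i\to\infty$ and $\eta t_i^\beta\le2^\ell\tau_{k_i}$. For $a\in W_{k_i}$, (12) gives
$$\frac{\phi(a,b_1)-\phi(a,b_1-t_i)}{t_i^\alpha}\ge\eta'\,k_i^{-2}\,2^{k_i(\alpha(\ell-\rho)/\beta-1)},$$
with $\eta'>0$ independent of $i$. The right-hand side tends to $+\infty$.

Since $r(k_i)\to\infty$, the union of every tail of the sequence $(W_{k_i})$ is open and dense. By Baire's theorem, some $a\in(0,1)^d$ lies in infinitely many $W_{k_i}$. Thus $Z_\alpha(b)\ne\varnothing$ by Lemma 5.2. Finally, $\dim(E'_\beta\times(0,1)^{m-1})\ge\beta+m-1$ by the product inequality [23, Chap. 8], and we let $\beta\uparrow\alpha\ell$. □

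To end this section, we determine all gauges for which regularity can be omitted at almost every level.

**Theorem 5.2** *Let $\ell,m\ge1$, and let $w$ be of type $\omega$. The following assertions are equivalent:*

(i) *$\liminf_{t\downarrow0}\omega(t)/t^{1/\ell}>0$.*

(ii) *For every problem with $f$ locally bounded below and almost every $b$, the function $\mathcal L_b$ is exact at every local strong vmp.*

(iii) *For every problem with $f$ bounded and almost every $b$, all strong vmps have a common multiplier.*

*If* (i) *fails, there is a problem with $X$ a cube, $f$ the identity and $g$ Lipschitz such that, for every $b\in(0,1)^m$, some strong vmp is not a local weak vmp of $\mathcal L_b(\cdot,\pi)$ for any $\pi\in D$.*

*Proof* (i) ⇒ (iii) This follows from Theorem 3.2.

(i) ⇒ (ii) By Theorems 4.1 and 4.2, for almost every $b$ each local strong vmp $\bar x$ is $t^{1/\ell}$-calm on some neighborhood in $X$. We may assume that $f$ is bounded below there. On this neighborhood,
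$$\mu(f(\bar x)-f(x))\le c'\min\{1,p_b(x)^{1/\ell}\}$$
for some $c'>0$. By (5), $\bar x$ is $\omega$-calm there, and Theorem 4.1 gives exactness.

It remains to prove the last assertion, since it contradicts both (ii) and (iii). Suppose that (i) fails. By Theorem 4.1, it suffices to find, at every level in $(0,1)^m$, a strong vmp that is not $\omega$-regular. For $\ell=1$, take $X=[-1,1]$, $f(x)=x$, $g(x)=(x,1,\dots,1)$ and $\bar x=b_1$.

Let $\ell\ge2$. Choose $t_r\downarrow0$, $r\ge1$, with $\omega(t_r)\le8^{-r}t_r^{1/\ell}$, and define integers $k_r$ by
$$2^{1+rd-k_r\ell}\le t_r<2^{1+rd-(k_r-1)\ell}.$$
Taking each $t_r$ small enough, we may assume that $k_r\ge r$ and that $(k_r)$ is strictly increasing. Since $1+rd\le r\ell$, we have $2^{-k_r}\ge2^{-r-1}t_r^{1/\ell}$.

Use the problem (13) with $\chi(t)=t$, $c_{k_r}=\gamma2^{-r}$ and all other $c_k=0$. For $a\in W_{k_r,r}(b_1)$, (12) gives
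$$\phi(a,b_1)-\phi(a,b_1-t_r)\ge\gamma\,2^{-r-d-k_r}\ge\gamma\,2^{r-\ell}\,\omega(t_r).$$
By Baire's theorem, a residual set of $a\in(0,1)^d$ lies in infinitely many $W_{k_r,r}(b_1)$. These points satisfy (14), and Lemma 5.2 applies. □

**Remark 5.1** For $\ell\ge2$, linear penalties violate (i). Thus Clarke's generic calmness theorem does not extend to all Pareto points of a vector problem. Smoothness of $f$ and $g$ alone does not change this. Indeed, replacing $X$ in (13) by the graph of $G$ over $X$ gives an equivalent problem with affine objectives and constraints on a compact subset of $\mathbb R^{\ell+1}$.

## 6 Conclusions

For Pareto problems with $\ell$ objectives and finitely many inequality constraints, $1/\ell$ is the critical order of a penalty. At this order and at almost every level, local lower boundedness of the objectives gives exactness at every local Pareto point, and boundedness gives one multiplier for the entire Pareto set. For orders $\alpha\in(1/\ell,1]$ and almost every level, the exceptional values have dimension at most $\ell-1/\alpha$, and this bound is attained. At a prescribed level some condition remains necessary, and for a penalty of type $\omega$ it is exactly $\omega$-regularity in the IS.
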